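# On the convergence of the Kaczmarz method with oblique projection: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Li, Wang, Bao and Liu that the Kaczmarz method with oblique projection (KO) converges on a consistent linear system, for any rank and any initial point. The residual is written in terms of the next $m-1$ steps, and these steps tend to zero by the Pythagorean theorem. No subsequence, compactness argument or iteration matrix is needed. The same identity gives an explicit linear rate, which stays uniform on a family of systems whose rows become parallel. The bound for the randomized method (RKO) is also recovered.

## 1. Introduction

We study the consistent linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_1^T,\dots,a_m^T$ and $b=(b_1,\dots,b_m)^T$. The Kaczmarz method [1] visits the hyperplanes $H_i=\{x:\langle a_i,x\rangle=b_i\}$ in turn by orthogonal projection. Rates for the cyclic order can be found in [2, 3], and the random order was analyzed by Strohmer and Vershynin [4].

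Orthogonal projections make little progress between nearly parallel hyperplanes. Needell and Ward [5] addressed this by treating two rows at a time. In 2021, Li, Wang, Bao and Liu [6] introduced the KO method, which moves to the next hyperplane without leaving the current one. Their main result [6, Theorem 2.1] is its convergence in the cyclic order. They prove it by extracting a convergent subsequence and following it through a sweep. Greedy versions were studied in [7].

Su, Han, Zeng and Xie [8] later showed that a KO step is the orthogonal projection onto the intersection of two hyperplanes. The theorem can therefore also be deduced from the convergence of the block Kaczmarz method (see [9] for a proof), or from Halperin's theorem [10, 11]. These deductions are brief, but they leave the convergence argument inside the quoted result, where a product of projectors has to be analyzed.

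We give a complete proof that works directly with the residual. Its ingredients have earlier sources. The geometry of one step is in [6, 7, 8] and is reproved below. That the steps of a cyclic projection method tend to zero is the idea of Kakutani's lemma, as used in [11]. Comparing an iterate with a nearby iterate lying in a given set is standard for convex feasibility problems; see Bauschke and Borwein [12] and the proof of [13, Lemma 3.1]. That argument is the closest to ours, and for general sets it must be completed by compactness or a regularity property. For KO, the comparison is an exact formula for the residual, and multiplication by $A^\dagger$ finishes the proof.

Section 2 contains the proof, a comparison with the earlier proofs, and the rate. Section 3 treats the randomized method, and Section 4 concludes.

## 2. Kaczmarz Method with Oblique Projection

### 2.1. Notation and the Orthogonal Projection Step

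Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. We write $R(A^T)$ for the row space, $N(A)$ for the null space, and $P_{N(A)}$ for the orthogonal projection onto $N(A)$. The Moore–Penrose inverse is $A^\dagger$, the least-norm solution of (1.1) is $x^*=A^\dagger b\in R(A^T)$, and $\sigma_{\min}=\sigma_{\min}(A)$ is the smallest nonzero singular value. We use the elementary facts

$$z=A^\dagger Az\quad\text{and}\quad\|Az\|\ge\sigma_{\min}\|z\|\qquad\text{for } z\in R(A^T)=N(A)^\perp .\tag{2.1}$$

The second is needed only for rates.

Given row indices $i_1,i_2,\dots$, the classical Kaczmarz step is

$$x^{(k+1)}=x^{(k)}+\frac{b_{i_{k+1}}-\langle a_{i_{k+1}},x^{(k)}\rangle}{\|a_{i_{k+1}}\|^2}\,a_{i_{k+1}}.\tag{2.2}$$

### 2.2. The Oblique Projection Step and Its Convergence

Let

$$w_{ij}=a_j-\frac{\langle a_i,a_j\rangle}{\|a_i\|^2}\,a_i$$

be the component of $a_j$ orthogonal to $a_i$. The method of [6] obtains $x^{(1)}$ from (2.2). For $k\ge1$ it sets

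$$x^{(k+1)}=x^{(k)}+\frac{b_{i_{k+1}}-\langle a_{i_{k+1}},x^{(k)}\rangle}{\|w\|^2}\,w,\qquad w=w_{i_ki_{k+1}}.\tag{2.3}$$

If $w=0$, we set $x^{(k+1)}=x^{(k)}$. For a solution $\tilde x$ of (1.1), denote the error and the step by

$$e_k=x^{(k)}-\tilde x,\qquad d_k=x^{(k+1)}-x^{(k)}.$$

**Lemma 2.1.** *For any choice of row indices and every $k\ge1$, both $x^{(k)}$ and $x^{(k+1)}$ lie on $H_{i_k}$, and*

$$\|d_k\|^2=\|e_k\|^2-\|e_{k+1}\|^2.\tag{2.4}$$

**Proof.** By (2.2), $x^{(1)}\in H_{i_1}$. Suppose that $x^{(k)}\in H_{i_k}$. Since $w\perp a_{i_k}$, the point $x^{(k+1)}$ stays on $H_{i_k}$. Since $\langle a_{i_{k+1}},w\rangle=\|w\|^2$, it also lies on $H_{i_{k+1}}$. (If $w=0$, the two hyperplanes are parallel and contain $\tilde x$, so they coincide.) This completes the induction.

It follows that $e_{k+1}$ is orthogonal to $a_{i_k}$ and $a_{i_{k+1}}$, and hence to their linear combination $d_k$. Now (2.4) is the Pythagorean theorem for $e_k=e_{k+1}-d_k$. ∎

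The cyclic choice of indices gives the KO algorithm.

> **Algorithm 2.1 (KO, [6]).** Given $x^{(0)}\in\mathbb R^n$, let $i_{k+1}=(k\bmod m)+1$ for $k\ge0$. Compute $x^{(1)}$ by (2.2), and $x^{(2)},x^{(3)},\dots$ by (2.3).

**Theorem 2.1** ([6, Theorem 2.1]). *For any $x^{(0)}\in\mathbb R^n$, the KO iterates converge to the solution $\tilde x$ of (1.1) with $P_{N(A)}(\tilde x)=P_{N(A)}(x^{(0)})$. In particular, the limit is $x^*$ when $x^{(0)}\in R(A^T)$.*

**Proof.** Summing (2.4) gives $\sum_{k\ge1}\|d_k\|^2\le\|e_1\|^2$, so $d_k\to0$.

For $k\ge1$, the indices $i_k,\dots,i_{k+m-1}$ list every row once, and $b_{i_j}=\langle a_{i_j},x^{(j)}\rangle$ by Lemma 2.1. Hence

$$\|Ax^{(k)}-b\|^2=\sum_{j=k}^{k+m-1}\langle a_{i_j},\,x^{(j)}-x^{(k)}\rangle^2 .\tag{2.5}$$

Each difference $x^{(j)}-x^{(k)}=d_k+\dots+d_{j-1}$ has fewer than $m$ terms, so the right side tends to zero.

The vector $e_0$ lies in $R(A^T)$ by the choice of $\tilde x$, and every step is a combination of rows. Thus $e_k\in R(A^T)$, and

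$$e_k=A^\dagger\bigl(Ax^{(k)}-b\bigr)\longrightarrow0 .$$

If $x^{(0)}\in R(A^T)$, then $\tilde x\in R(A^T)$, so $\tilde x=A^\dagger A\tilde x=x^*$. ∎

**Remark 1.** The theorem is proved at full strength. In [6] it is established for the recursion (2.3) with every update performed and with parallel rows excluded. Here parallel rows are allowed, and $m\ge n$ is not required.

The pseudocode in [6] also has a numerical safeguard, which skips an update when $\|w\|^2\le\varepsilon$. It agrees with Algorithm 2.1 when $\varepsilon$ is below every nonzero $\|w\|^2$ that occurs. Some restriction on $\varepsilon$ is unavoidable: for $A=\sqrt\varepsilon\,I_2$ the safeguard rejects every oblique step.

**Remark 2.** The three earlier routes to the theorem also need the content of Lemma 2.1. The table lists what each does afterwards. Here $T$ is the product of the orthogonal projectors acting on the error during one sweep.

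| Proof | Work after Lemma 2.1 |
|---|---|
| Subsequences [6] | Show that the selected residual entries tend to zero. Extract a convergent subsequence, carry its limit through a sweep, and identify it. Return to the whole sequence by monotonicity. |
| Contraction ([8] with [9]) | Represent the steps by projectors and form $T$. Examine the case $\lVert Tz\rVert=\lVert z\rVert$. Use compactness to get norm less than one on $R(A^T)$. Pass from sweeps to all iterates. |
| Halperin's theorem ([8] with [11]) | Form $T$ and show that $T^p(I-T)\to0$. Identify the fixed spaces of $T$ and its transpose, and decompose the space accordingly. Pass from sweeps to all iterates. |
| This paper | Insert $d_k\to0$ in (2.5) and multiply by $A^\dagger$. |

Identity (2.5) also gives a rate for the cyclic method, which [6] does not provide. If $A$ has rank one, then $x^{(1)}=\tilde x$, so from now on we assume $\operatorname{rank}A\ge2$. Let

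$$s=\max_{i,j}\frac{\|w_{ij}\|}{\|a_j\|}\in(0,1]$$

be the largest sine of an angle between two rows. This quantity also appears in the bounds for greedy rules in [7, 8].

**Theorem 2.2.** *With $\tilde x$ as in Theorem 2.1, the KO iterates satisfy*

$$\|x^{(k+m-1)}-\tilde x\|^2\le\left(1-\frac{\sigma_{\min}^2}{(m-1)\,s^2\,\|A\|_F^2}\right)\|x^{(k)}-\tilde x\|^2,\qquad k\ge1 .$$

**Proof.** For $l\ge1$ we have $d_l\perp a_{i_l}$. Therefore every row satisfies

$$|\langle a_j,d_l\rangle|=|\langle w_{i_lj},d_l\rangle|\le s\|a_j\|\,\|d_l\| .$$

Using (2.1) and (2.5), and then the Cauchy–Schwarz inequality and (2.4), we obtain

$$
\begin{aligned}
\sigma_{\min}^2\|e_k\|^2\le\|Ax^{(k)}-b\|^2
&\le s^2\|A\|_F^2\Bigl(\sum_{l=k}^{k+m-2}\|d_l\|\Bigr)^2\\
&\le(m-1)s^2\|A\|_F^2\bigl(\|e_k\|^2-\|e_{k+m-1}\|^2\bigr).
\end{aligned}
$$

Rearranging gives the claim. ∎

**Example 2.1.** Let $B\in\mathbb R^{m\times n}$, $n\ge2$, have full column rank and a first column of ones. Let $D$ be the largest distance between two rows of $B$, and put

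$$A=B\operatorname{diag}(1,\delta,\dots,\delta),\qquad0<\delta\le1 .$$

Since $\|w_{ij}\|\le\|a_j-a_i\|\le\delta D$ and $\|a_j\|\ge1$, we have $s\le\delta D$. So the rows become parallel as $\delta\to0$. Moreover, $\sigma_{\min}(A)\ge\delta\,\sigma_{\min}(B)$ and $\|A\|_F\le\|B\|_F$. The factor in Theorem 2.2 is therefore at most

$$1-\frac{\sigma_{\min}^2(B)}{(m-1)D^2\|B\|_F^2},$$

which does not depend on $\delta$.

For the classical method (2.2) and $k\ge1$, we have $e_k\perp a_{i_k}$. One step then lowers the squared error by

$$\frac{\langle w_{i_ki_{k+1}},e_k\rangle^2}{\|a_{i_{k+1}}\|^2}\le\delta^2D^2\|e_1\|^2 .$$

If $e_1\ne0$, that method needs at least $1/(2\delta^2D^2)$ steps to halve $\|e_1\|^2$. The number of steps needed by KO stays bounded as $\delta\to0$.

## 3. Randomized Kaczmarz Method with Oblique Projection

Lemma 2.1 holds for any order of the rows. Combined with the averaging argument of [4], it also gives the second convergence result of [6].

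> **Algorithm 3.1 (RKO, [6]).** Let $m>2$. Choose distinct indices $i_1,i_2$ at random. For $k\ge2$, choose $i_{k+1}$ uniformly from $\{1,\dots,m\}\setminus\{i_{k-1},i_k\}$. Compute $x^{(1)}$ by (2.2) and the later iterates by (2.3).

Let $E_k$ denote expectation conditional on $i_1,\dots,i_k$, and put $h=\max_{i,j}\|w_{ij}\|^2>0$.

**Theorem 3.1.** *Let $x^{(0)}\in\mathbb R^n$, and let $\tilde x$ be as in Theorem 2.1. The RKO iterates satisfy*

$$E_k\|x^{(k+1)}-\tilde x\|^2\le\left(1-\frac{\sigma_{\min}^2}{(m-2)h}\right)\|x^{(k)}-\tilde x\|^2,\qquad k\ge2,$$

*and so converge to $\tilde x$ in mean square. Moreover, $h\le\|A\|_F^2-\sigma_{\min}^2$.*

**Proof.** Since $x^{(k+1)}\in H_{i_{k+1}}$ and $d_k\perp a_{i_k}$,

$$\bigl(b_{i_{k+1}}-\langle a_{i_{k+1}},x^{(k)}\rangle\bigr)^2=\langle w_{i_ki_{k+1}},d_k\rangle^2\le h\|d_k\|^2 .$$

By Lemma 2.1, the two excluded rows have zero residual at $x^{(k)}$. Averaging over the other $m-2$ rows and using (2.4) gives

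$$\frac{\|Ae_k\|^2}{m-2}\le h\bigl(\|e_k\|^2-E_k\|e_{k+1}\|^2\bigr).$$

As before, $e_k\in R(A^T)$, so (2.1) yields the bound. Taking expectations and iterating gives convergence in mean square. Finally, $a_i\in R(A^T)$ implies

$$\|w_{ij}\|^2\le\sum_{t=1}^m\|w_{it}\|^2=\|A\|_F^2-\frac{\|Aa_i\|^2}{\|a_i\|^2}\le\|A\|_F^2-\sigma_{\min}^2 .\qquad∎$$

**Remark 3.** Taking $x^{(0)}\in R(A^T)$ and replacing $h$ by its upper bound gives [6, Theorem 3.1]. For rows of unit length, $h=s^2$. The factor above then equals the one obtained for greedy rules in [7, Theorem 2] and [8, Theorem 2.4]. A similar bound for a related sampling rule is quoted in [8, Remark 2.6].

## 4. Conclusions

The convergence theorem for the KO method follows from two identities. By (2.4) the steps tend to zero, and by (2.5) so does the residual. Estimating the terms of (2.5) gives a linear rate, which proves the advantage of KO over the classical method on the correlated systems of Example 2.1. The algorithms are those of [6], where numerical experiments can be found.
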